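# A Limit on the Hidden Resource: Negative Dependence Control in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence control, as proposed by Sun and Jiang, improves a wireless channel by making each of several mutually independent parameter processes negatively dependent in time, in the supermodular order. This paper determines how much such control can achieve in heavy traffic. We assume constant arrivals, finitely many parameter levels, i.i.d. fading, and a mean capacity whose mixed difference in each pair of parameters keeps one sign. The last condition covers Shannon capacity when the parameters enter the signal-to-noise ratio as factors or as summands. We prove that the best backlog decay rate over all negatively dependent controls exceeds that of i.i.d. control by a factor tending to $1/(1-\sum_i\mathcal S_i)$, where the $\mathcal S_i$ are the first-order Sobol' indices of the parameters and $\sum_i\mathcal S_i<1$. Latin hypercube blocks attain this factor. Thus negative dependence cannot remove the interactions between parameters, although a pairwise independent control outside the order removes all of them. The proof rests on a dimension-free lower bound, with the sharp leading constant, for the exponential moment of the inner product of two independent bounded subgaussian vectors. Examples show that the converse fails without the sign condition, and that Latin hypercube blocks need not be optimal at light load.

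## 1 Introduction

The classical resources of a wireless channel come with known limits. Shannon's formula says how much rate power and bandwidth can buy, and the effective capacity says how much of that rate survives a delay requirement [3]. Sun and Jiang [1] added temporal dependence to these resources. They write the capacity as a monotone function of mutually independent parameter processes. Lowering one of these processes in the supermodular order then improves the decay rates of backlog and delay, and each further manipulated parameter helps. Sun [2] extends the comparisons to other stochastic orders. The ceiling offered in [1] is constant service, which ignores the prescribed marginals, so the size of the available gain is left open.

This paper finds that gain in heavy traffic. The obstacle to control is simple to describe. If two independent centered processes both have negative autocovariances, then their product has positive autocovariances. Decay rates, however, depend on events of exponentially small probability, which covariances do not determine. We turn the observation into a theorem about decay rates in three steps.

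1. **The inner product of independent bounded subgaussian vectors has large deviations of at least Gaussian size.**

   For centered, finitely valued vectors of norm $O(\sqrt d)$ in $\mathbb R^d$, we prove $\log\mathbb Ee^{\theta\langle\xi,\eta\rangle}\ge\frac{\theta^2}2\operatorname{tr}(\Sigma_\xi\Sigma_\eta)-o(\theta^2)d$ as $\theta\downarrow0$, uniformly in $d$ (Theorem 1). The coordinates may be dependent. This runs opposite to the Hanson–Wright inequality [4]. The closest results we know are the anti-concentration theorem of Chakrabarti and Regev for large subsets of Gaussian space [5], and the symmetric transport and inverse Brascamp–Lieb inequalities [6, 7]. Those measure a law by its density or entropy relative to a continuous reference measure, whereas we assume only boundedness and concentration.

2. **Negative dependence does not remove interactions of fixed sign.**

   For i.i.d. fading and finitely many levels, we bound the cumulant generating function of the service from below at small exponents, uniformly over all negatively dependent controls and all horizons (Theorem 2). The sampling literature uses negative dependence for upper bounds on variance and discrepancy [10, 11]. Lower bounds at the exponential scale are available for pairs of strongly Rayleigh binary laws [8, 9], but they rely on real stability, which the supermodular order does not provide.

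3. **In the same model, Latin hypercube blocks are optimal in heavy traffic.**

   The optimal decay rate is asymptotic to $2\delta/\sigma_*^2$, where $\delta$ is the spare capacity and $\sigma_*^2>0$ is the variance left after the main effects are subtracted (Theorem 3). That Latin hypercube sampling [12] filters out main effects is due to Stein [13]. Our contribution is the converse.

The application consists of two further results.

4. **The order itself is the bottleneck.**

   For $n\ge2$ fair on-off switches in series, negative dependence gains a factor of only $(2^n-1)/(2^n-1-n)$ in heavy traffic. A stationary control whose slots are pairwise independent makes the decay rate infinite (Example 1 and Theorem 4).

5. **The restrictions are needed.**

   At light load, a negatively dependent control can keep the backlog bounded when no Latin hypercube control does. Without the sign condition, it can do so at every stable load (Examples 2 and 3).

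Several tools are borrowed. Conditioning on a weak Gaussian observation comes from stochastic localization [15], and one step is a Gaussian analogue of linearity testing [16]. Example 2 adapts the tribes-type set systems from the study of sunflowers [17].

Section 2 sets up the model, Section 3 proves the limit, Section 4 applies it, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Basic Concepts

There are $n$ controllable parameters. Parameter $i$ has ordered levels, labelled $0,\dots,k_i$ with $k_i\ge1$, and a prescribed law $\mu_i$ of full support. Write $X_t=(X^1_t,\dots,X^n_t)$ and $\mu=\mu_1\otimes\dots\otimes\mu_n$. The uncontrollable parameter $H_t$, for instance fading, is i.i.d. and independent of the controllable ones. The instantaneous and cumulative capacities are
$$C(t)=f(X_t,H_t),\qquad S(T)=\sum_{t=1}^TC(t),$$
where $f\ge0$ and $\mathbb Ef(x,H)^3<\infty$ for every $x$.

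A *control* is a family of mutually independent processes $X^1,\dots,X^n$ with $X^i_t\sim\mu_i$ for all $t$. It need not be stationary. Following [1], a control is *negative* if
$$(X^i_1,\dots,X^i_T)\le_{sm}\mu_i^{\otimes T}\qquad\text{for all }i\text{ and }T.$$
This means that every supermodular function has expectation at most its value under $\mu_i^{\otimes T}$. The class of negative controls is denoted by $\mathcal N$.

The order $\le_{sm}$ is preserved by marginalization, independent concatenation, coordinatewise increasing maps and mixtures [18]. A uniform permutation of a fixed list of numbers is negatively associated [19], and hence lies below its independent version in this order [20].

Let $X\sim\mu$. Define the *interaction variance* of a function $g$ by
$$v(g)=\operatorname{Var}g(X)-\sum_i\operatorname{Var}\mathbb E[g(X)\mid X^i]\ \ge0.$$
Put $\bar f(x)=\mathbb Ef(x,H)$ and $m=\mathbb E\bar f(X)$. The *main effects* are $f_i(X^i)=\mathbb E[\bar f(X)\mid X^i]-m$. The variance $\sigma^2$ of $C(t)$ splits as
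$$\sigma^2=\sum_i\operatorname{Var}f_i+\sigma_*^2,\qquad \sigma_*^2=v(\bar f)+\sigma_H^2,\qquad \sigma_H^2=\mathbb E\operatorname{Var}(f(X,H)\mid X).$$
The first-order Sobol' indices [14] are $\mathcal S_i=\operatorname{Var}f_i/\sigma^2$.

We write $\mathrm{KL}$ for relative entropy and $\mathcal I$ for mutual information. We often use the Gibbs inequality
$$\log\mathbb E_Pe^F\ge\mathbb E_QF-\mathrm{KL}(Q\|P).\tag{1}$$

### 2.2 Queueing Behavior

Traffic arrives at the constant rate $\lambda=m-\delta$, with $0<\delta<m$. As in [1], the backlog is $B=\sup_{T\ge0}(\lambda T-S(T))$. Its decay rate is
$$\gamma=\liminf_{b\to\infty}-\frac1b\log\mathbb P(B>b)=\sup\{\theta\ge0:\mathbb Ee^{\theta B}<\infty\}.$$
The delay $B/\lambda$ has decay rate $\lambda\gamma$, so it suffices to treat the backlog. Let
$$\kappa_T(\theta)=\frac1T\log\mathbb Ee^{-\theta S(T)}.$$
The next lemma avoids any assumption that $\kappa_T$ converges.

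**Lemma 1.** *Let $\theta>0$. If $\limsup_T\kappa_T(\theta)>-\lambda\theta$, then $\gamma\le\theta$. If $\limsup_T\kappa_T(\theta)<-\lambda\theta$, then $\gamma\ge\theta$.*

*Proof.* The quantity $\mathbb Ee^{\theta B}$ lies between the supremum and the sum, over $T$, of $\mathbb Ee^{\theta(\lambda T-S(T))}$. ∎

Averaging over the fading gives
$$\mathbb Ee^{-\theta S(T)}=\mathbb E\exp\sum_{t\le T}\Lambda_\theta(X_t),\qquad\Lambda_\theta(x)=\log\mathbb Ee^{-\theta f(x,H)}.$$
Since $f\ge0$ has a third moment, as $\theta\downarrow0$,
$$\Lambda_\theta(x)=-\theta\bar f(x)+\frac{\theta^2}2\operatorname{Var}f(x,H)+O(\theta^3).\tag{2}$$
For the i.i.d. control, $\kappa_T(\theta)=-m\theta+\sigma^2\theta^2/2+O(\theta^3)$. If $\sigma^2>0$, its decay rate is therefore
$$\gamma_\perp=\frac{2\delta}{\sigma^2}(1+O(\delta)).\tag{3}$$

### 2.3 Assumption

Let $\Delta_i$ be the forward difference in coordinate $i$.

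**Assumption 1.** *For each pair $i<j$, the function $\Delta_i\Delta_j\bar f$ is either nonnegative everywhere or nonpositive everywhere. The sign may depend on the pair.*

The assumption holds for every fading law in each of the following cases, where the $x^i\ge0$ now denote the physical levels:
$$\log\Big(1+|h|^2\prod_ix^i\Big),\qquad\log\Big(1+\sum_i|h_i|^2x^i\Big),\qquad\log\Big(1+\frac{|h_1|^2x^1}{1+|h_2|^2x^2}\Big).$$
The mixed derivatives are nonnegative in the first case and nonpositive in the other two.

## 3 Limit of Dependence Control

This section treats a single bilinear interaction, then the capacity process, and finally the decay rate.

### 3.1 Inner Product Bound

For finitely valued random vectors $\xi,\eta\in\mathbb R^d$, define
$$\mathcal E_\theta(\xi,\eta)=\max_Q\big\{\theta\,\mathbb E_Q\langle\xi-\mathbb E\xi,\eta-\mathbb E\eta\rangle-\mathcal I_Q(\xi;\eta)\big\},$$
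where $Q$ ranges over all couplings of their laws. The independent coupling shows that $\mathcal E_\theta\ge0$. If $\xi$ and $\eta$ are independent and centered, then $\log\mathbb Ee^{\theta\langle\xi,\eta\rangle}\ge\mathcal E_\theta$ by (1).

The first theorem bounds $\mathcal E_\theta$ in terms of the covariance matrices $\Sigma_\xi$ and $\Sigma_\eta$. It is proved in Appendix A.

**Theorem 1.** *For each $K\ge1$ there are $c,\theta_0>0$ with the following property. Let $0<\theta\le\theta_0$, and let $\xi,\eta$ be centered, finitely valued vectors in $\mathbb R^d$ such that*

1. *$|\xi|^2\le Kd$ and $|\eta|^2\le Kd$;*
2. *$\Sigma_\xi\preceq KI$;*
3. *for $\zeta\in\{\xi,\eta\}$ and every random element $\omega$ jointly distributed with $\zeta$,*
$$\mathbb E\big|\mathbb E[\zeta\mid\omega]\big|^2\le K\big(\mathcal I(\zeta;\omega)+\theta^2d\big).$$

*Then*
$$\mathcal E_\theta(\xi,\eta)\ge\frac{\theta^2}2\operatorname{tr}(\Sigma_\xi\Sigma_\eta)-\frac{c\,\theta^2d}{\log(1/\theta)}.$$

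**Remark 1.** Conditions 2 and 3 hold if both vectors are subgaussian, in the sense that $\log\mathbb Ee^{\langle u,\zeta\rangle}\le K|u|^2/4$ for all $u$. To get condition 3, apply (1) to the conditional law with $u=2\mathbb E[\zeta\mid\omega]/K$. The constant $\frac12$ is sharp, because independent random signs give $\log\mathbb Ee^{\theta\langle\xi,\eta\rangle}=d\log\cosh\theta$.

### 3.2 Persistence of Interaction

We apply Theorem 1 to one parameter at a time. This produces a change of measure that recovers the whole interaction variance. The proof is in Appendix B.

**Proposition 1.** *Let $P$ be the law of $(X_1,\dots,X_T)$ under a negative control. Let $g_1,\dots,g_T$ be functions with $|g_t|\le K$. Suppose that, for each $i<j$, the sign of $\Delta_i\Delta_jg_t(x)$ is either always nonnegative or always nonpositive, over all $t$ and $x$. There are $c,\theta_0>0$, depending only on $K$ and $\mu$, such that for $0<\theta\le\theta_0$ some law $Q$ satisfies*
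$$\theta\,\mathbb E_Q\sum_tg_t(X_t)-\mathrm{KL}(Q\|P)\ge\sum_t\Big(\theta\,\mathbb E_\mu g_t+\frac{\theta^2}2v(g_t)\Big)-\frac{c\,\theta^2T}{\log(1/\theta)}.$$
*Moreover, for every function $\psi$,*
$$\sum_t|\mathbb E_Q\psi(X_t)-\mathbb E_\mu\psi|\le c\,\theta T\|\psi\|_\infty.$$

The next theorem is the converse to dependence control. Its constants depend neither on the control nor on the horizon.

**Theorem 2.** *Under Assumption 1 there are $c,\theta_0>0$ such that, for every negative control, every $T\ge1$ and every $0<\theta\le\theta_0$,*
$$\kappa_T(\theta)\ge-m\theta+\frac{\theta^2}2\Big(\sigma_*^2-\frac c{\log(1/\theta)}\Big).$$

*Proof.* Take $Q$ from Proposition 1 with $g_t=-\bar f$, and apply (1) to $F=\sum_t\Lambda_\theta(X_t)$. Expand $\Lambda_\theta$ by (2). The linear term and the relative entropy together contribute at least
$$T\Big(-m\theta+\frac{\theta^2}2v(\bar f)-\frac{c\,\theta^2}{\log(1/\theta)}\Big).$$
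By the last assertion of the proposition, the quadratic term contributes $T(\theta^2\sigma_H^2/2+O(\theta^3))$. The remainder is $O(T\theta^3)$. ∎

A version of the bound holds for temporally dependent fading.

**Corollary 1.** *Let $(H_t)$ be any process with identically distributed entries that is independent of the control. Suppose that $f$ is bounded and that each $\Delta_i\Delta_jf(x,h)$ keeps one sign over all $x$ and $h$. Then the bound of Theorem 2 holds with $\mathbb E\,v(f(\cdot,H_1))$ in place of $\sigma_*^2$.*

*Proof.* Condition on the fading, and apply Proposition 1 and (1) with $g_t=-f(\cdot,H_t)$. Then use Jensen's inequality for the logarithm. ∎

### 3.3 Optimal Decay Rate

The *Latin hypercube control* with block length $L$ is defined as follows. For each parameter $i$, cut time into blocks of $L$ slots with a uniformly random offset. In slot $l$ of a block, use the level
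$$F_i^{-1}\big((\pi(l)-U_l)/L\big).$$
Here $F_i^{-1}$ is the quantile function of $\mu_i$, $\pi$ is a uniform permutation of $\{1,\dots,L\}$, and $U_l$ is uniform on $(0,1)$. All choices are independent. This control is stationary, and it is negative by the properties listed in Section 2.1.

The next lemma is an exponential form of Stein's observation [13]. It is proved in Appendix C.

**Lemma 2.** *For $0<\theta<1$, the Latin hypercube control with $L=\lceil\theta^{-4}\rceil$ satisfies*
$$\limsup_T\kappa_T(\theta)\le-m\theta+\frac{\theta^2}2\sigma_*^2+O(\theta^3).$$

The two bounds match, which gives the main result.

**Theorem 3.** *Suppose that Assumption 1 holds and $\sigma_*^2>0$. As $\delta\downarrow0$,*
$$\frac{2\delta}{\sigma_*^2}\big(1-O(\delta)\big)\le\sup_{\mathcal N}\gamma\le\frac{2\delta}{\sigma_*^2}\Big(1+O\Big(\frac1{\log(1/\delta)}\Big)\Big).$$
*The lower bound is achieved by a Latin hypercube control whose block length depends on $\delta$.*

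*Proof.* Let $c'$ be a large constant and let $\delta$ be small. Take
$$\theta=\frac{2\delta}{\sigma_*^2}\Big(1+\frac{c'}{\log(1/\delta)}\Big).$$
Theorem 2 gives $\inf_T\kappa_T(\theta)>-\lambda\theta$ for every negative control. Next take $\theta=(2\delta/\sigma_*^2)(1-c'\delta)$. Lemma 2 gives $\limsup_T\kappa_T(\theta)<-\lambda\theta$ for the corresponding Latin hypercube control. Both bounds now follow from Lemma 1. ∎

## 4 Application

This section evaluates the gain of negative control, compares it with unrestricted control, and tests the hypotheses.

### 4.1 Gain of Control

Dividing the estimate of Theorem 3 by (3) gives the gain.

**Corollary 2.** *Under the hypotheses of Theorem 3,*
$$\lim_{\delta\downarrow0}\frac{\sup_{\mathcal N}\gamma}{\gamma_\perp}=\frac1{1-\sum_i\mathcal S_i}.$$

A parameter that is left i.i.d. can be absorbed into $H$, and Assumption 1 survives the averaging. Hence controlling only the parameters in a set $A$ gives the gain $1/(1-\sum_{i\in A}\mathcal S_i)$. This makes exact, in heavy traffic, the principle of [1] that more controlled parameters give a stronger effect.

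**Example 1.** Let $C(t)=X^1_t\cdots X^n_t$ with $n\ge2$ fair bits, so that the channel works only when all switches are on. Then $\sigma^2=4^{-n}(2^n-1)$ and $\operatorname{Var}f_i=4^{-n}$. The gain is
$$\frac{2^n-1}{2^n-1-n}.$$
It equals $3$ for $n=2$, equals $7/4$ for $n=3$, and is below $1.01$ for $n=10$. Yet every source of randomness in this channel is controllable.

### 4.2 Control outside the Order

The next theorem shows that neither the marginals nor the independence between parameters causes the limit. It does not need Assumption 1.

**Theorem 4.** *There is a stationary control, with $X_1,X_2,\dots$ pairwise independent, that maximizes $\gamma$ over all controls for every $0<\delta<m$. Its decay rate is infinite if $\sigma_H=0$. Otherwise it is $(2\delta/\sigma_H^2)(1+O(\delta))$ as $\delta\downarrow0$.*

*Proof.* Let $\bar\Lambda(\theta)=\mathbb E_\mu\Lambda_\theta$. By Jensen's inequality, every control has $\kappa_T\ge\bar\Lambda$.

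Choose $1,\alpha_1,\dots,\alpha_n$ rationally independent. Let the $\beta_i$ and $\phi_i$ be independent and uniform on $[0,1)$, and set
$$X^i_t=F_i^{-1}\big(\alpha_it^2+\beta_it+\phi_i\bmod1\big).$$
A time shift replaces $(\beta_i,\phi_i)$ by $(\beta_i+2\alpha_i,\phi_i+\beta_i+\alpha_i)$, which preserves the law. So the control is stationary. For $t\ne t'$, the map $(\beta,\phi)\mapsto(\beta t+\phi,\beta t'+\phi)$ is a surjective endomorphism of the torus. So the slots are pairwise independent.

For irrational $\alpha$, Weyl's differencing argument [21] gives
$$\sup_\beta\Big|\frac1T\sum_{t\le T}e^{2\pi\mathrm i(\alpha t^2+\beta t)}\Big|\to0.$$
By Weyl's criterion, the empirical law of $X_1,\dots,X_T$ therefore tends to $\mu$, uniformly in the $\beta_i$ and $\phi_i$. Hence $\kappa_T\to\bar\Lambda$ for this control.

The function $\lambda\theta+\bar\Lambda(\theta)$ is convex, vanishes at $0$, and has slope $-\delta$ there. By Lemma 1, its positive root, taken as $\infty$ if there is none, bounds $\gamma$ for every control and equals $\gamma$ for this one. The stated values follow from (2). ∎

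**Remark 2.** Under this control, $S(T)$ has the same variance as under the i.i.d. control, for every $T$. In Example 1 its decay rate is nevertheless infinite. Theorem 2 therefore cannot be deduced from a calculation of variances.

**Remark 3.** A stationary two-state Markov chain with negative correlation at lag one has positive correlation at lag two. Such chains, which appear in the simulations of [1], lie outside $\mathcal N$. Theorem 3 limits the comparison theory of [1], while Theorem 4 gives the ceiling for these chains.

### 4.3 Scope of the Limit

The first example shows that optimality of Latin hypercube control does not extend to all loads.

**Example 2.** Let $C(t)=X^1_tX^2_t$ with fair bits, so that $m=1/4$.

*Latin hypercube control.* For any block length $L$, an alternating word occurs in a block with probability at least $2^{-L}$. Thus $X^1$ alternates and $X^2=1-X^1$ on $[1,T]$ with probability at least $4^{-T-2L}$. On this event $B\ge\lambda T$, so $\gamma\le(\log4)/\lambda$.

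*A better negative control.* Let $X^1$ be Latin hypercube with $L=2$. Then any three consecutive slots contain a one. For $X^2$, use independent blocks of 24 slots with a uniform offset, and divide each block into eight rows of three consecutive slots. Assign the counts $0,1,1,1,2,2,2,3$ to the rows by a uniform permutation. In each row, order the slots uniformly at random and switch on as many initial slots as the count prescribes.

The counts lie below independent $\mathrm{Binomial}(3,\frac12)$ counts in the supermodular order. Given the orderings, the map from counts to words preserves coordinatewise maxima and minima, so it preserves this order. Independent binomial counts produce i.i.d. fair bits. Hence the control is stationary and negative.

Every block of $X^2$ has a full row, and that row contains a one of $X^1$. Thus $S(T)\ge T/24-2$ surely, and $B\le2$ whenever $\lambda\le1/24$.

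The second example shows that Assumption 1 cannot be dropped, even for monotone capacity.

**Example 3.** Let $C(t)$ be the majority of three fair bits. Then $m=1/2$ and $\sigma_*^2=1/16$, but $\Delta_1\Delta_2f=1-2x^3$ changes sign. Take the odd slots i.i.d. and set $X^i_{2t}=1-X^i_{2t-1}$. This nonstationary control is negative, and $C(2t-1)+C(2t)=1$. Hence $B\le1/2$ at every stable load.

## 5 Concluding Remarks

For finitely many levels, i.i.d. fading and interactions of fixed sign, negative dependence control removes the main effects in heavy traffic and nothing more. Latin hypercube blocks attain this limit. Any further gain requires leaving the supermodular order or making the parameters dependent on each other.

Three questions remain. We have not determined the optimum over $\mathcal N$ at a fixed load, and Example 2 shows that it can have a different form. For temporally dependent fading, Corollary 1 gives only a one-sided bound. Finally, the logarithmic error in Theorem 1 comes from a pigeonhole argument over scales, and we do not know whether it can be replaced by a power of $\theta$.

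## Appendix A: Proof of Theorem 1

We first find a noise level at which both vectors, after weak conditioning, look Gaussian to second order. We then couple the two Gaussian approximations.

Constants $c$ depend only on $K$ and may change between lines. Put $\epsilon=1/\log(1/\theta)$. The letters $G,G',G^a$ denote independent standard Gaussian vectors. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal W_2$ for the quadratic Wasserstein distance.

An *observation of strength $u$* of a centered vector $\zeta$ is $Y=u\zeta+\sqrt uG$. For two observations with independent noises, the sum is a sufficient statistic, and the strengths add. Define
$$q(u)=\mathbb E|\mathbb E[\zeta\mid Y]|^2,\qquad\iota(u)=\mathcal I(\zeta;Y).$$
We use five standard facts.

**(F1)** For independent, centered, finitely valued $\xi$ and $\eta$, entropic duality [22] gives
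$$\mathcal E_\theta(\xi,\eta)=\inf_{a,b}\big\{\log\mathbb Ee^{\theta\langle\xi,\eta\rangle+a(\xi)+b(\eta)}-\mathbb Ea(\xi)-\mathbb Eb(\eta)\big\}.$$

**(F2)** The function $q$ is nondecreasing, and $\iota'(u)=\frac12(\mathbb E|\zeta|^2-q(u))$ [23].

**(F3)** If $\zeta$ has covariance $\Sigma$, the projection of $\mathbb E[\zeta\mid Y]$ onto linear functions of $Y$ is $\Sigma(I+u\Sigma)^{-1}Y$. Its mean square is $u\operatorname{tr}\Sigma^2(I+u\Sigma)^{-1}$.

**(F4)** If $Z$ has a smooth positive density $p$ and $\Omega\succeq\frac12I$, then
$$\mathcal W_2^2\big(p,N(0,\Omega^{-1})\big)\le4\,\mathbb E|\nabla\log p(Z)+\Omega Z|^2.$$
This combines the Gaussian logarithmic Sobolev and Talagrand inequalities [24].

**(F5)** Let $U,U'$ be jointly Gaussian standard vectors with $\|\mathbb EUU'^\top\|\le\tau\le1$. If $\varphi(U)$ is orthogonal to all affine functions of $U$, then $\mathbb E[\varphi(U)\mid U']$ is orthogonal to all affine functions of $U'$. Its $L^2$ norm is at most $\tau^2$ times that of $\varphi(U)$. This follows from a singular value decomposition and the Hermite expansion [24].

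By (F2), $\iota(u)\le Kud/2$ for $\zeta\in\{\xi,\eta\}$. Condition 3 therefore gives
$$q(u)\le c\,ud\qquad(u\ge\theta^2).\tag{4}$$

### A.1 A Gaussian Scale

**Lemma 3.** *There is $s\in[\theta^{1/3},\theta^{1/6}]$ such that the following holds for both $\zeta=\xi$ and $\zeta=\eta$. Let $\omega$ be an observation of $\zeta$ of strength $4s$, and put*
$$\hat\zeta=\mathbb E[\zeta\mid\omega],\qquad Z=\sqrt s(\zeta-\hat\zeta)+G.$$
*There is an invertible matrix $\Theta$, continuous in $\omega$, with $\|\Theta\|\le2$ and*
$$\mathbb E\,\mathcal W_2^2\big(\mathrm{Law}(Z\mid\omega),N(0,\Theta\Theta^\top)\big)\le c\,\epsilon s^2d.$$

*Proof. Step 1: approximate superadditivity.* Fix $s$ in the stated range. Let $Y,Y'$ be observations of strengths $u,u'\in[s,5s]$ with independent noises. Put $p=\mathbb E[\zeta\mid Y]$ and $p'=\mathbb E[\zeta\mid Y']$. By conditional independence, (F2) and (4),
$$\mathcal I(Y;Y')=\iota(u)+\iota(u')-\iota(u+u')=\frac12\int_0^u\big(q(u'+z)-q(z)\big)dz\le cs^2d.$$
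Draw $\zeta^\circ$ from the conditional law of $\zeta$ given $Y$, using fresh randomness. Then $\zeta^\circ$ has the law of $\zeta$, and
$$\mathcal I(\zeta^\circ;Y')\le\mathcal I(Y;Y'),\qquad\mathbb E[\zeta^\circ\mid Y']=\mathbb E[p\mid Y'].$$
Condition 3 gives $\mathbb E|\mathbb E[p\mid Y']|^2\le cs^2d$. With (4) and Cauchy–Schwarz,
$$|\mathbb E\langle p,p'\rangle|\le cs^{3/2}d.\tag{5}$$
Expanding the square gives
$$\mathbb E\big|\mathbb E[\zeta\mid Y,Y']-p-p'\big|^2=q(u+u')-q(u)-q(u')+2\mathbb E\langle p,p'\rangle.\tag{6}$$
In particular,
$$q(u+u')\ge q(u)+q(u')-cs^{3/2}d.\tag{7}$$

*Step 2: choice of scale.* Let $s_j=6^{-j}\theta^{1/6}$ for $0\le j\le j_*=\lfloor\log(1/\theta)/(6\log6)\rfloor$. By (4), the numbers
$$a_j=\frac{q_\xi(s_j)+q_\eta(s_j)}{s_jd}$$
lie in $[0,c]$. So some $j\ge1$ has $a_{j-1}-a_j\le c/j_*\le c\epsilon$. Fix $s=s_j$, and put $e=\epsilon sd$. Note that $s^{3/2}d\le ce$.

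By (7), each of the two vectors has $q(6s)\ge6q(s)-ce$. The choice of $j$ then gives $q(6s)\le6q(s)+ce$ for each of them. Applying (7) again, from both sides, gives
$$|q(ks)-kq(s)|\le ce\qquad(1\le k\le6).\tag{8}$$
Consequently the left side of (6) is at most $ce$ whenever $u,u'$ are integer multiples of $s$ with $u+u'\le6s$.

*Step 3: the posterior mean is nearly affine in the noise.* Put $r=2s$. Let $Y^a=r\zeta+\sqrt rG^a$ for $a=1,2,3$, and realize $\omega$ as $Y^1+Y^2$. Let $\Phi(y)=\mathbb E[\zeta\mid Y^1=y]$. Its Jacobian is the posterior covariance, so $\nabla\Phi\succeq0$.

Given $\zeta$, separate the affine part in $G^a$. By Gaussian integration by parts,
$$\Phi(Y^a)=b(\zeta)+\sqrt r\,J(\zeta)G^a+N^a,\qquad J(\zeta)=\mathbb E[\nabla\Phi(Y^a)\mid\zeta]\succeq0.$$
Here $N^a$ is conditionally orthogonal to the affine functions of $G^a$. By (5),
$$\mathbb E|b|^2=\mathbb E\langle\Phi(Y^1),\Phi(Y^2)\rangle\le ce.$$

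By (6) and (8), $\Phi(Y^1)+\Phi(Y^2)$ is within mean square $ce$ of $\hat\zeta$. The latter is a function of $\zeta$ and $\bar G=(G^1+G^2)/\sqrt2$, and so is the sum of the two affine parts. Hence $N^1+N^2$ is within mean square $ce$ of a function of $(\zeta,\bar G)$.

The mean square of $N^1+N^2$ is $2\mathbb E|N^1|^2$. By (F5) with $\tau=1/\sqrt2$, its conditional expectation given $(\zeta,\bar G)$ has mean square at most $\mathbb E|N^1|^2$. Therefore
$$\mathbb E|N^1|^2\le ce.$$

Next, $V=(Y^1-Y^2)/\sqrt{2r}$ is standard Gaussian and independent of $(\zeta,\omega)$. We have
$$\Phi(Y^1)-\Phi(Y^2)=\sqrt{2r}\,J(\zeta)V+N^1-N^2.$$
The left side is a function of $(\omega,V)$. Given $(\zeta,\omega)$, its projection onto linear functions of $V$ is therefore $\sqrt{2r}\,\tilde J(\omega)V$, with a matrix depending on $\omega$ alone. Projecting the identity gives
$$2r\,\mathbb E\|J-\tilde J\|_F^2\le\mathbb E|N^1-N^2|^2\le ce.$$
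The same bound holds for $\hat J=\mathbb E[J\mid\omega]\succeq0$, which is the best approximation to $J$ by a function of $\omega$. Since $G^3$ is independent of $(\zeta,\omega)$, these estimates give
$$\mathbb E\big|\Phi(Y^3)-\hat J(Y^3-r\zeta)\big|^2\le ce.\tag{9}$$

*Step 4: linear estimation is nearly optimal.* Put
$$\Delta=\mathbb E[\zeta\mid\omega,Y^3]-\hat\zeta,\qquad\tilde Y=Y^3-r\hat\zeta.$$
Taking conditional expectations in (9) given $(\omega,Y^3)$ shows that
$$\mathbb E|\Phi(Y^3)-\hat J(\tilde Y-r\Delta)|^2\le ce.$$
Also $\mathbb E|\Delta-\Phi(Y^3)|^2\le ce$, by (6) and (8). Since $\|(I+r\hat J)^{-1}\|\le1$, it follows that
$$\mathbb E\big|\Delta-(I+r\hat J)^{-1}\hat J\tilde Y\big|^2\le ce.$$
Let $\Sigma_\omega=\operatorname{Cov}(\zeta\mid\omega)$ and $\Psi=\Sigma_\omega(I+r\Sigma_\omega)^{-1}$. Apply (F3) conditionally on $\omega$. By Pythagoras' theorem,
$$r\,\mathbb E\operatorname{tr}(\Psi\Sigma_\omega)\ge\mathbb E|\Delta|^2-ce=q(6s)-q(4s)-ce.$$
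With (8), this yields
$$s\,\mathbb E\operatorname{tr}(\Psi\Sigma_\omega)\ge q(s)-ce.\tag{10}$$

*Step 5: closeness to a Gaussian.* Let $\Delta'=\mathbb E[\zeta-\hat\zeta\mid\omega,Z]$. Then $\mathbb E|\Delta'|^2=q(5s)-q(4s)\le q(s)+ce$. The matrices $\Psi$ and $\Sigma_\omega$ commute, and $\Psi(I+s\Sigma_\omega)\preceq\Sigma_\omega$. Hence, by (10),
$$\begin{aligned}\mathbb E|\Delta'-\sqrt s\,\Psi Z|^2&=\mathbb E|\Delta'|^2-2s\,\mathbb E\operatorname{tr}(\Psi\Sigma_\omega)+s\,\mathbb E\operatorname{tr}\big(\Psi^2(I+s\Sigma_\omega)\big)\\&\le\mathbb E|\Delta'|^2-s\,\mathbb E\operatorname{tr}(\Psi\Sigma_\omega)\le ce.\end{aligned}$$
The conditional density of $Z$ given $\omega$ has logarithmic gradient $-Z+\sqrt s\,\Delta'$. Moreover $0\preceq s\Psi\preceq(s/r)I=\frac12I$. Apply (F4) with $\Omega=I-s\Psi$, and take $\Theta=\Omega^{-1/2}$. The expected squared distance is at most $4s\cdot ce$, as claimed. ∎

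### A.2 A Gaussian Coupling

**Lemma 4.** *Let $\xi,\eta$ be centered and finitely valued, with covariances $\Sigma,\Sigma'$ of trace at most $Kd$. Let $0<s\le1$, $0<\rho\le1/32$ and $\theta=\rho s/(1-\rho^2)$. Suppose that $Z=\sqrt s\,\xi+G$ is coupled to a standard Gaussian vector $U$ so that*
$$\mathbb E|Z-\Theta U|^2\le w,\qquad\|\Theta\|\le2.$$
*Suppose the same for $Z'=\sqrt s\,\eta+G'$, with primed quantities. Then there is a matrix $M$, determined by the law of $(Z,U)$, such that*
$$0\preceq M\preceq16I,\qquad\Gamma:=I+s\Sigma-M\succeq0,\qquad\operatorname{tr}\Gamma\le4w.$$
*With $M'$ defined in the same way,*
$$\mathcal E_\theta(\xi,\eta)\ge\frac{\rho^2}2\big(\operatorname{tr}(MM')-d-s\operatorname{tr}\Sigma-s\operatorname{tr}\Sigma'\big)-c\rho^4d-c\rho^3(w+w').$$

*Proof.* Put $A=\mathbb EZU^\top$ and $\Gamma_0=\operatorname{Cov}(Z-AU)$. Then
$$I+s\Sigma=AA^\top+\Gamma_0,\qquad\|A-\Theta\|_F^2+\operatorname{tr}\Gamma_0\le w.$$
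Let $\Pi$ be the spectral projection of $A^\top A$ onto $[0,16]$, and set $M=A\Pi A^\top$. On the range of $I-\Pi$, the singular values of $A$ exceed $4$, while $\|\Theta\|\le2$. Thus $\|\Theta(I-\Pi)\|_F\le\frac12\|A(I-\Pi)\|_F$, and so $\|A(I-\Pi)\|_F\le2\|A-\Theta\|_F$. The assertions about $M$ follow, because $\Gamma=\Gamma_0+A(I-\Pi)A^\top$.

Let $R=\Pi A^\top A'\Pi'$. Then $\|R\|\le16$ and $\|R\|_F^2=\operatorname{tr}(MM')$. Define a coupling $Q$ as follows. Take $(U,U')$ jointly Gaussian with $\mathbb EUU'^\top=\rho R$. Generate $(\xi,Z)$ from $U$ and $(\eta,Z')$ from $U'$ by their conditional laws, independently. By data processing,
$$\mathcal I_Q\big((\xi,Z);(\eta,Z')\big)\le-\frac12\log\det(I-\rho^2R^\top R)\le\frac{\rho^2}2\|R\|_F^2+c\rho^4d.\tag{11}$$
The vector $\mathbb E[Z\mid U]-AU$ is orthogonal to the affine functions of $U$ and has mean square at most $w$. The same holds with primes. Also $\mathbb E\langle AU,A'U'\rangle=\rho\|R\|_F^2$. By (F5),
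$$\mathbb E_Q\langle Z,Z'\rangle\ge\rho\|R\|_F^2-(16\rho)^2\sqrt{ww'}.\tag{12}$$

Now return to the product law. With $\nu=\rho^2s/(2(1-\rho^2))$, a Gaussian integral gives
$$\mathbb E\big[e^{\rho\langle Z,Z'\rangle}\mid\xi,\eta\big]=(1-\rho^2)^{-d/2}\exp\big(\theta\langle\xi,\eta\rangle+\nu|\xi|^2+\nu|\eta|^2\big).$$
Hence, for any functions $a$ and $b$,
$$\mathbb Ee^{\theta\langle\xi,\eta\rangle+a(\xi)+b(\eta)}=(1-\rho^2)^{d/2}\,\mathbb Ee^{\rho\langle Z,Z'\rangle+a(\xi)-\nu|\xi|^2+b(\eta)-\nu|\eta|^2}.$$
Apply (1) to the right side with the coupling $Q$. Since $Q$ preserves both marginals, (F1) gives
$$\mathcal E_\theta\ge\frac d2\log(1-\rho^2)-\nu(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma')+\rho\,\mathbb E_Q\langle Z,Z'\rangle-\mathcal I_Q\big((\xi,Z);(\eta,Z')\big).$$
Insert (11) and (12), and expand the first two terms in $\rho$. ∎

### A.3 Conclusion

Take $\xi$ and $\eta$ independent. Let $s$ be as in Lemma 3, with independent observations $\omega,\omega'$ and posterior means $\hat\xi,\hat\eta$. We claim that
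$$\mathcal E_\theta(\xi,\eta)\ge\mathbb E\,\mathcal E_\theta\big(\mathrm{Law}(\xi\mid\omega),\mathrm{Law}(\eta\mid\omega')\big).\tag{13}$$
To see this, condition on $(\omega,\omega')$ in (F1) and use Jensen's inequality. Write
$$\langle\xi,\eta\rangle=\langle\xi-\hat\xi,\eta-\hat\eta\rangle+\langle\xi,\hat\eta\rangle+\langle\hat\xi,\eta\rangle-\langle\hat\xi,\hat\eta\rangle.$$
Given the observations, the last three terms can be absorbed into $a$ and $b$. Their conditional mean is $\langle\hat\xi,\hat\eta\rangle$, whose expectation is zero. This proves (13).

Define $\rho>0$ by $\theta=\rho s/(1-\rho^2)$. Then $\rho\le\theta/s\le\theta^{2/3}$. Apply Lemma 4 to the centered conditional laws, using the optimal couplings supplied by Lemma 3. These couplings are unique and depend continuously on the observations [25], so $M$ and $M'$ are measurable.

Let bars denote averages over the observations. By independence, $\mathbb E\operatorname{tr}(MM')=\operatorname{tr}(\bar M\bar M')$, and
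$$\operatorname{tr}(\bar M\bar M')=\operatorname{tr}\big((I+s\bar\Sigma)(I+s\bar\Sigma')\big)-\operatorname{tr}\big((I+s\bar\Sigma)\bar\Gamma'\big)-\operatorname{tr}(\bar\Gamma\bar M').$$
We have $\bar\Sigma\preceq\Sigma_\xi\preceq KI$ and $\bar M'\preceq16I$. By Lemmas 3 and 4, the last two traces are therefore at most $c\epsilon s^2d$. The terms of order $1$ and $s$ cancel in Lemma 4, leaving
$$\mathcal E_\theta(\xi,\eta)\ge\frac{\rho^2s^2}2\operatorname{tr}(\bar\Sigma\bar\Sigma')-c\epsilon\rho^2s^2d-c\rho^4d.$$
Since $\rho s=\theta(1-\rho^2)$ and $\rho^4\le\theta^{8/3}$, this gives
$$\mathcal E_\theta(\xi,\eta)\ge\frac{\theta^2}2\operatorname{tr}(\bar\Sigma\bar\Sigma')-c\epsilon\theta^2d.\tag{14}$$

It remains to undo the conditioning. Put $D=\operatorname{Cov}\hat\xi$ and $D'=\operatorname{Cov}\hat\eta$. Both have trace at most $csd$ by (4), and $D\preceq KI$. Moreover,
$$\operatorname{tr}(\Sigma_\xi\Sigma_\eta)-\operatorname{tr}(\bar\Sigma\bar\Sigma')=\operatorname{tr}(\bar\Sigma D')+\operatorname{tr}(D\Sigma_\eta).$$
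The first term is at most $csd$. For the second, take $u=\sqrt s$. By (F3) and (4), the eigenvalues of $\Sigma_\eta$ above $1/u$ have sum at most $2q_\eta(u)\le cud$. Splitting $\Sigma_\eta$ at this level gives
$$\operatorname{tr}(D\Sigma_\eta)\le\frac{\operatorname{tr}D}u+cud\le c\sqrt s\,d.$$
Both terms are at most $c\epsilon d$, so (14) proves the theorem. ∎

## Appendix B: Proof of Proposition 1

Constants now depend only on $K$ and $\mu$. Let $P_\perp$ be the law of the i.i.d. control.

### B.1 Concentration

Suppose that a function $\Phi$ is supermodular in the path of each parameter when the other paths are fixed. Replacing the paths by i.i.d. ones, one at a time as in [1], gives
$$\mathbb E_P\Phi\le\mathbb E_{P_\perp}\Phi.\tag{15}$$
We use this with $\Phi=e^F$, where $F$ is supermodular in each path and either increasing or decreasing in that path. The exponential of such a function is again supermodular.

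Any function $\psi$ of one slot is the difference of the increasing functions $\psi+2\|\psi\|_\infty\sum_ix^i$ and $2\|\psi\|_\infty\sum_ix^i$. By Cauchy–Schwarz, (15) and Hoeffding's lemma,
$$\log\mathbb E_P\exp\sum_t\big(\psi_t(X_t)-\mathbb E_\mu\psi_t\big)\le c\sum_t\|\psi_t\|_\infty^2.\tag{16}$$
Apply (1) and (16) to the functions $u_t\psi_t$ and optimize over the numbers $u_t$. For every law $Q$ and all $\psi_t$ with $|\psi_t|\le1$, this gives
$$\sum_t\big(\mathbb E_Q\psi_t(X_t)-\mathbb E_\mu\psi_t\big)^2\le c\,\mathrm{KL}(Q\|P).\tag{17}$$
These statements also hold for any subset of the parameters.

### B.2 Construction of the Law

Write $x^{<j}=(x^1,\dots,x^{j-1})$. For $1\le a\le k_j$, define
$$\xi^j_{ta}=\mathbf 1\{X^j_t\ge a\}-\mu_j\{a,\dots,k_j\},$$
$$h^j_{ta}(x^{<j})=\mathbb E_\mu[g_t\mid x^{<j},x^j=a]-\mathbb E_\mu[g_t\mid x^{<j},x^j=a-1].$$
Revealing the coordinates in order gives the orthogonal decomposition
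$$g_t(X_t)=\mathbb E_\mu g_t+\sum_{j=1}^n\sum_a\xi^j_{ta}\,h^j_{ta}(X_t^{<j}).\tag{18}$$
The main effect of coordinate $j$ is $\sum_a\xi^j_{ta}\,\mathbb E_\mu h^j_{ta}$. Hence
$$v(g_t)=\sum_{j=2}^nv_j(g_t),\qquad v_j(g_t)=\sum_{a,b}\operatorname{Cov}_\mu(\xi^j_{ta},\xi^j_{tb})\operatorname{Cov}_\mu(h^j_{ta},h^j_{tb}).\tag{19}$$

We construct laws $Q_j$ of the first $j$ paths, each extending the previous one, such that
$$\mathrm{KL}(Q_j\|P)\le c\theta^2T.\tag{20}$$
Here $P$ denotes the corresponding marginal. Start with $Q_1=P$.

Given $Q_{j-1}$, put $\xi=(\xi^j_{ta})$ under $P$, and put
$$\eta_{ta}=2K+h^j_{ta}(X^{<j}_t)\in[0,4K]$$
under $Q_{j-1}$. Both vectors have dimension $d=k_jT$. Let $\bar\eta=\mathbb E_P\eta$.

We check the hypotheses of Theorem 1 for $\xi$ and the centered version of $\eta$. Condition 1 is clear. By (16), $\xi$ is subgaussian, so it satisfies conditions 2 and 3, the latter without the term $\theta^2d$.

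For $\eta$, let $\omega$ be jointly distributed with it. Extend the joint law so that $\omega$ and $X^{<j}$ are conditionally independent given $\eta$. If $Q^\omega$ is the conditional law of $X^{<j}$, then
$$\mathbb E\,\mathrm{KL}(Q^\omega\|P)=\mathcal I(\eta;\omega)+\mathrm{KL}(Q_{j-1}\|P).$$
By (17) and (20),
$$\mathbb E|\mathbb E[\eta\mid\omega]-\bar\eta|^2\le c\big(\mathcal I(\eta;\omega)+\theta^2T\big).$$
Replacing $\bar\eta$ by the mean of $\eta$ only decreases the left side. So condition 3 holds.

Take a coupling that attains $\mathcal E_\theta(\xi,\eta)$, and let $\mathcal I_j$ be its mutual information. Extend it to a law $Q_j$ by drawing $X^{<j}$ from $Q_{j-1}$ conditionally on $\eta$. The path $X^j$ is determined by $\xi$. Then
$$\mathrm{KL}(Q_j\|P)=\mathrm{KL}(Q_{j-1}\|P)+\mathcal I_j.$$
Since $\mathcal E_\theta\ge0$ and $\xi$ is centered and subgaussian,
$$\mathcal I_j\le\theta\,\mathbb E\langle\mathbb E[\xi\mid\eta],\eta\rangle\le c\theta\sqrt{T\,\mathcal I_j}.$$
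Thus $\mathcal I_j\le c\theta^2T$, and (20) holds for $j$. There are only $n$ steps, so the constants remain bounded. Theorem 1 gives
$$\theta\,\mathbb E_{Q_j}\langle\xi,\eta\rangle-\mathcal I_j\ge\frac{\theta^2}2\operatorname{tr}(\Sigma_\xi\Sigma_\eta)-\frac{c\theta^2T}{\log(1/\theta)},\tag{21}$$
where $\Sigma_\eta$ is computed under $Q_{j-1}$.

### B.3 The Trace

Write $\Sigma_\xi=\Sigma_0-W$, where $\Sigma_0$ contains the blocks with equal time indices. Negative dependence makes every entry of $W$ nonnegative. The diagonal blocks of $W$ vanish, and $\|W\|\le c$.

By (17), (20) and Cauchy–Schwarz, the first and second moments of $\eta$ within a slot differ from their values under $\mu$ by $O(\theta)$ on average over $t$. Hence
$$\operatorname{tr}(\Sigma_0\Sigma_\eta)=\sum_tv_j(g_t)+O(\theta T).\tag{22}$$

Now put $F=\eta^\top W\eta$. For each $i<j$, the sign condition makes all the $\eta_{ta}$ monotone in $X^i_t$ in a common direction. They are also nonnegative. So $F$ is monotone and supermodular in the path $X^i$, and (15) applies to $e^{\theta F}$.

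Under $P_\perp$, the mean of $F$ is $\bar\eta^\top W\bar\eta$. Changing slot $t$ changes $F$ by at most $c_t=c\sum_a(W\mathbf 1)_{ta}$, and
$$\sum_tc_t^2\le c|W\mathbf 1|^2\le cT.$$
The bounded differences inequality [26] states that
$$\log\mathbb E_{P_\perp}e^{\theta(F-\mathbb E_{P_\perp}F)}\le\frac{\theta^2}8\sum_tc_t^2.$$
Combining it with (15), (1) and (20) gives
$$\mathbb E_{Q_{j-1}}F\le\bar\eta^\top W\bar\eta+c\theta T.$$
Also $|\mathbb E_{Q_{j-1}}\eta-\bar\eta|\le c\theta\sqrt T$ by (17). Therefore
$$\operatorname{tr}(W\Sigma_\eta)=\mathbb E_{Q_{j-1}}F-(\mathbb E_{Q_{j-1}}\eta)^\top W(\mathbb E_{Q_{j-1}}\eta)\le c\theta T.\tag{23}$$

By (22) and (23),
$$\operatorname{tr}(\Sigma_\xi\Sigma_\eta)\ge\sum_tv_j(g_t)-c\theta T.$$
Insert this into (21), sum over $j\ge2$, and take $Q=Q_n$. Each $\xi^j$ remains centered under $Q$. So the shift by $2K$ and the term $j=1$ of (18) contribute nothing. Equations (18) and (19) now give the main inequality of the proposition. The last assertion follows from (17), (20) and Cauchy–Schwarz. ∎

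## Appendix C: Proof of Lemma 2

Constants depend only on the channel. Condition on the offsets, and consider one block of parameter $i$. The count of each level $a$ differs from $L\mu_i(a)$ by at most $2$. Given the counts, all arrangements are equally likely.

Let $\hat\mu$ be a possible empirical law of the block. Bounding relative entropy by the chi-square distance gives $L\,\mathrm{KL}(\hat\mu\|\mu_i)\le c$. By the method of types [27], an i.i.d. block has empirical law $\hat\mu$ with probability at least
$$(L+1)^{-(k_i+1)}e^{-L\,\mathrm{KL}(\hat\mu\|\mu_i)}.$$
The law of a block therefore has density at most $cL^c$ with respect to $\mu_i^{\otimes L}$. The same holds for any part of a block. For each parameter, at most $T/L+2$ blocks meet $[1,T]$.

The main effect $f_i$ sums to $O(1)$ over a complete block. Thus
$$\Big|\sum_i\sum_{t\le T}f_i(X^i_t)\Big|\le c(T/L+L).$$
Subtract the main effects from $S(T)$, and then pass to the i.i.d. law. This gives
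$$\mathbb Ee^{-\theta S(T)}\le e^{c\theta(T/L+L)}\,(cL^c)^{n(T/L+2)}\Big(\mathbb Ee^{-\theta(f(X,H)-\sum_if_i(X^i))}\Big)^T.$$
The variable $f(X,H)-\sum_if_i(X^i)$ is bounded below, has a finite third moment, and has mean $m$ and variance $\sigma_*^2$. Hence
$$\limsup_T\kappa_T(\theta)\le-m\theta+\frac{\theta^2}2\sigma_*^2+O(\theta^3)+\frac{c\log L}L.$$
For $L=\lceil\theta^{-4}\rceil$, the last term is $O(\theta^3)$. ∎
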